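\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\E{{\rm E}}
\def\KL{{\rm K}}
\def\MI{{\rm I}}
\def\HH{{\rm H}}
\def\Ent{{\rm Ent}}
\def\R{{\bf R}}
\def\one{{\bf 1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Information bounds and optimal noise for diffusion processes observed through a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary diffusion is sampled $n$ times with step $h$ over a period $T=nh$, and a detector reports only whether the process plus an added noise exceeds a threshold. We ask how well the parameter of the diffusion coefficient can be estimated when the noise may be chosen freely. For smooth, uniformly elliptic, mean reverting scalar models, the minimax error is at least of order $T^{-1/2}h^{1/4}$ for every unrecorded i.i.d.\ noise, $T^{-1/2}h^{1/3}$ for every noise independent of the process, and $T^{-1/2}h^{1/2}$ when feedback is allowed. The law of the noise may be singular and may depend on $n$. Under an identifiability condition, all three orders are attained when $h\to0$, $T\to\infty$ and $nh^{3/2}=O(1)$. The lower bounds come from a general inequality for smooth elliptic stationary diffusions in any dimension. For any sensor that reads the current state and has finitely many outputs, it bounds the divergence between two models by the Shannon information that the outputs carry about the path. The constant in this inequality is best possible.
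\end{abstract}

\newpage

\section{Introduction}

Let $X$ be a stationary solution of the scalar equation
\begin{equation}\label{sde}
dX(t)=b(X(t),\theta_2)\,dt+\sigma(X(t),\theta_1)\,dW_t,\qquad t\in[0,T],
\end{equation}
sampled at the times $t_i=ih$, with $nh=T$. From the complete sample, $\theta_1$ and $\theta_2$ can be estimated at the rates $\sqrt n$ and $\sqrt T$; see Yoshida (1992), Kessler (1997) and Gobet (2002). Iacus, Uchida and Yoshida (2009) showed that these rates survive when the values below a threshold $\tau$ are hidden, and Huang (2026) studies nonparametric drift estimation under multidimensional censoring. The information matrix of Iacus {\it et al.}\ is an integral over $\{x>\tau\}$, so it is singular if a parameter acts only in the hidden region. They mention the remedy used in stochastic resonance, which is to add noise before the detector, and the problem of finding the best noise. For a deterministic signal and a prescribed family of noises, this problem was studied by Greenwood {\it et al.}\ (1999), Iacus (2002) and Iacus and Negri (2003).

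Here the signal is the diffusion itself, and we optimize over all noises. The detector is the usual one of stochastic resonance,
\begin{equation}\label{det}
Y_i=\one\{X(t_i)+\varepsilon_i>\tau\},\qquad i=1,\dots,n .
\end{equation}
For smooth, uniformly elliptic and mean reverting models we obtain the following lower bounds, valid for all $h\le1\le T$.
\begin{center}
\begin{tabular}{lc}
noise & order of the error for $\theta_1$\\ \hline
none & $T^{-1/2}$\\
i.i.d.\ with any law, not recorded & $T^{-1/2}h^{1/4}$\\
any process independent of $X$, recorded or not & $T^{-1/2}h^{1/3}$\\
chosen from the past outputs & $T^{-1/2}h^{1/2}$
\end{tabular}
\end{center}
The last three are attained under an identifiability condition, when $h\to0$, $T\to\infty$ and $nh^{3/2}=O(1)$. This includes the case where $\theta_1$ acts only below $\tau$. Thus no tuning of the level or the shape of an unrecorded white noise improves the rate given by standard Gaussian noise. A change in the dependence of the noise, with the same Gaussian marginals, does improve it.

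The difficulty lies in the lower bounds. Laws of diffusions with different $\sigma$ are mutually singular, so Girsanov's formula is of no direct use. Lower bounds for hidden diffusions have therefore been proved for one observation scheme at a time. Gaussian errors give $n^{-1/4}$ for fixed $T$ (Gloter and Jacod, 2001; Munk and Schmidt-Hieber, 2010; Rei\ss, 2011), and one-sided errors give $n^{-1/3}$ (Bibinger {\it et al.}, 2016). Those proofs use the particular form of the errors, whereas we need a bound that is uniform over all of them.

Our tool is Theorem \ref{th:ineq}. It applies in any dimension, to any sensor with finitely many outputs that reads the current state, with or without feedback. In the model \eqref{sde} it says that the Fisher information about $\theta_1$ is at most
\[
C+\Big(\sup_x|\partial_{\theta_1}\log\sigma|\,\sqrt{2\,\MI(X;Y)}+C\sqrt T\Big)^2,
\]
where $\MI(X;Y)$ is the mutual information between the path and the outputs. A statistical lower bound then follows from any code for the path that is accurate enough to predict the outputs, and no likelihood has to be computed.

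The closest result known to us is that of Barnes and \"Ozg\"ur (2021), who bound Fisher information by mutual information when the score is sub-Gaussian, for one sample or for independent samples. In our setting the samples are strongly dependent, and the score of the complete sample has variance of order $n$. Our proof joins two known estimates. One is the inequality of Bogachev {\it et al.}\ (2016) for the relative entropy between solutions of Fokker--Planck equations with different diffusion matrices. The other is the relation between Shannon information and the spatial Fisher information of a filter, due to Mayer-Wolf and Zakai (1984). We prove the versions that we need. To our knowledge the resulting inequality, its sharpness and the bounds over all noises are new. The estimators are built from familiar devices: local averaging (Jacod {\it et al.}, 2009), noise correction by neighbouring increments (Zhou, 1996), systematic sampling, control variates and delta modulation.

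Section \ref{sec:model} describes the model, the classes of noise and the contrast functions. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Model of observation and assumptions}\label{sec:model}

In \eqref{sde}, $\theta=(\theta_1,\theta_2)$ belongs to a compact rectangle $\Theta\subset\R^2$ with nonempty interior. We write $X_i=X(t_i)$ and suppose that $h\le 1\le T$. The symbols $\KL(\cdot\|\cdot)$, $\MI(\cdot\,;\cdot)$ and $\HH(\cdot)$ denote Kullback--Leibler divergence, mutual information and entropy, with natural logarithms. A prime on a function is a derivative in the state variable. Positive constants $C$ and $c$ may depend on $b,\sigma,\Theta,\tau$ and on the order of a moment. They do not depend on $n$, $h$, $\theta$ or the noise in \eqref{det}.

\subsection*{Assumptions}
\begin{enumerate}
\item[A1.] $b$ and $\sigma$ are $C^\infty$ in $(x,\theta)$. The functions $b'$ and $\sigma$ and all their partial derivatives are bounded, and $\inf\sigma>0$.
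\item[A2.] $x\,b(x,\theta_2)\le C-cx^2$, and $X$ is stationary.
\item[A3.] There is a bounded open interval $U$ such that the maps $\theta_1\mapsto\sigma(\cdot,\theta_1)|_U$ and $\theta_2\mapsto b(\cdot,\theta_2)|_U$ are injective, and their derivatives are nonzero functions on $U$ at every parameter value.
\end{enumerate}
A3 is used only for upper bounds, and $U$ may lie entirely below $\tau$. Under A1--A2 the invariant density
\[
\nu_\theta(x)\propto\sigma^{-2}(x,\theta_1)\exp\int_0^x\frac{2b(y,\theta_2)}{\sigma^2(y,\theta_1)}\,dy
\]
is at most $Ce^{-cx^2}$. The $\theta$-derivatives of $\log\nu_\theta$ and $(\log\nu_\theta)'$ have polynomial growth, uniformly in $\theta$.

\subsection*{Sensors and noises}
A {\it sensor} consists of times $0\le t_1<\dots<t_n\le T$, a finite set of outputs, and measurable transition probabilities $q_i$. Given the path $X$, the outputs $Y=(Y_1,\dots,Y_n)$ are generated by
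\[
P(Y_i=y\mid X,Y_1,\dots,Y_{i-1})=q_i(y\mid X(t_i),Y_1,\dots,Y_{i-1}).
\]
So a sensor may use its own past outputs in any way, but it reads only the present state.

For the detector \eqref{det} we distinguish four classes of noise. In each of them the mechanism generating the noise is known and free of $\theta$. It may depend on $n$ and $h$.
\begin{itemize}
\item[$\mathcal N_0$:] $\varepsilon_i=0$.
\item[$\mathcal N_1$:] The $\varepsilon_i$ are i.i.d., independent of $X$, and not recorded.
\item[$\mathcal N_2$:] $(\varepsilon_1,\dots,\varepsilon_n)$ is any random vector independent of $X$. It may be recorded.
\item[$\mathcal N_3$:] $\varepsilon_i$ is a function of $Y_1,\dots,Y_{i-1}$ and of an auxiliary random element independent of $X$. This element may be recorded.
\end{itemize}
We write $P^n_\theta$ for the law of all the recorded data, and put
\[
\delta_0=1,\qquad \delta_1=h^{1/2},\qquad \delta_2=h^{2/3},\qquad \delta_3=h .
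\]

\subsection*{The contrast functions}
Let $\Phi$ be the standard normal distribution function, $p(x)=\Phi(x-\tau)$ and $Z(t)=p(X(t))$. We take $\varepsilon_i=-\Phi^{-1}(V_i)$, so that $Y_i=\one\{Z(t_i)>V_i\}$. If $V_i\notin(0,1)$, this indicator is known in advance and is used in place of the reading. The indices are divided into blocks $\{jm+1,\dots,jm+m\}$, $j\ge0$, of duration $\Delta=mh$. Each of the following four designs produces an approximation $\xi_j$ of $Z$ on block $j$.
\begin{itemize}
\item[(W)] {\it White noise, class $\mathcal N_1$.} The $V_i$ are i.i.d.\ uniform on $(0,1)$, $m=\lceil h^{-1/2}\rceil$, and $\xi_j$ is the mean of the outputs in block $j$.
\item[(S)] {\it Stratified noise, class $\mathcal N_2$, not recorded.} Here $m=\lceil h^{-1/3}\rceil$, and $V_{jm+i}$ is the fractional part of $\upsilon_j+i/m$, with i.i.d.\ uniform $\upsilon_j$. Again $\xi_j$ is the mean of the outputs.
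\item[(R)] {\it Recorded white noise, class $\mathcal N_2$.} The $V_i$ are as in (W), $m=\lceil h^{-1/3}\rceil$, and
\[
\xi_j=z_j+\frac1m\sum_{i=jm+1}^{jm+m}\big(Y_i-\one\{V_i<z_j\}\big),
\]
where $z_0=0$ and $z_j$ is the point of $[0,1]$ nearest to $\xi_{j-1}$.
\item[(F)] {\it Feedback, class $\mathcal N_3$.} Here $m=2$, and the $\zeta_j$ are recorded i.i.d.\ standard Cauchy variables. With $z_0=1/2$ and a sufficiently large constant $c_0$,
\begin{gather*}
V_{2j+1}=z_j,\qquad V_{2j+2}=z_j+\sqrt h\,\zeta_j,\qquad z_{j+1}=z_j+c_0\sqrt h\,(2Y_{2j+1}-1),\\
\xi_j=z_j+\pi\sqrt h\,(1+\zeta_j^2)\big(Y_{2j+2}-\one\{\zeta_j<0\}\big).
\end{gather*}
\end{itemize}
In (W), (S) and (R) every $\varepsilon_i$ is standard normal. In all four designs, $\Delta$ has the order of the $\delta_k$ of its class.

The drift $\alpha$ and the squared diffusion coefficient $v$ of $Z$ are given by $\alpha(p(x),\theta)=p'b+\frac12p''\sigma^2$ and $v(p(x),\theta_1)=(p'\sigma)^2$. Fix a smooth function $\chi\ge0$ with compact support in $(0,1)$ that is positive on $p(U)$. Set
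\[
A_j=\frac{(\xi_{j+3}-\xi_{j+2})(\xi_{j+4}-\xi_{j+1})}{\Delta},\qquad B_j=\frac{\xi_{j+2}-\xi_{j+1}}{\Delta},
\]
\[
g_n(\theta_1)=\sum_j\chi(\xi_j)\{A_j-v(\xi_j,\theta_1)\}^2,\qquad
\ell_n(\theta)=\sum_j\chi(\xi_j)\{B_j-\alpha(\xi_j,\theta)\}^2 .
\]
The sums run over $N/2\le j\le N-5$, where $N=\lfloor n/m\rfloor$, and terms with $\chi(\xi_j)=0$ are omitted. Following the two-step scheme of Yoshida (1992), $\hat\theta_{1,n}$ is a measurable minimizer of $g_n$, and $\hat\theta_{2,n}$ is one of $\ell_n(\hat\theta_{1,n},\cdot)$.

\section{Information bounds and rate optimal estimators}\label{sec:main}

The first result is not restricted to \eqref{sde}. Let $X$ and $\tilde X$ be stationary diffusions in $\R^d$, with coefficients $(b,\sigma)$ and $(\tilde b,\tilde\sigma)$. Suppose that the coefficients are $C^\infty$ with bounded derivatives of all positive orders. Suppose also that $a=\sigma\sigma^\top$ and $\tilde a=\tilde\sigma\tilde\sigma^\top$ are bounded and uniformly positive definite, and that the invariant densities $\nu$ and $\tilde\nu$ have finite first moments. These densities are smooth and positive. With the operator norm, and with the divergence taken row by row, define
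\[
\kappa=\frac12\sup_x\big\|\tilde a^{-1/2}(a-\tilde a)a^{-1/2}\big\|,\qquad
\beta=b-\tilde b-\frac{{\rm div}\{(a-\tilde a)\nu\}}{2\nu},
\]
and $\mathcal E=\frac12\int|\tilde a^{-1/2}\beta|^2\nu\,dx$.

\begin{theorem}\label{th:ineq}
Let $Y$ and $\tilde Y$ be the outputs of the same sensor, applied to $X$ and to $\tilde X$. Then
\begin{equation}\label{ineq}
\KL({\rm law}\,Y\,\|\,{\rm law}\,\tilde Y)\le \KL(\nu\|\tilde\nu)+\Big(\kappa\sqrt{\MI(X;Y)}+\sqrt{T\mathcal E}\Big)^2 .
\end{equation}
The constant is sharp. Let $X$ be the stationary solution of $dX=-X\,dt+\sqrt2\,dW$ and let $\tilde X(t)=X(\lambda t)$, with $\lambda>0$. Then $\KL(\nu\|\tilde\nu)=\mathcal E=0$, and the supremum of $\KL({\rm law}\,Y\|{\rm law}\,\tilde Y)/\MI(X;Y)$ over all $T$ and all binary sensors equals $\kappa^2=(\lambda-1)^2/(4\lambda)$.
\end{theorem}

We now return to the model \eqref{sde}.

\begin{corollary}\label{cor:par}
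Under A1--A2, the outputs of any sensor satisfy
\begin{equation}\label{par}
\KL(P^n_\theta\|P^n_{\tilde\theta})\le C\big\{|\theta_1-\tilde\theta_1|^2\,\MI_\theta(X;Y)+T|\theta-\tilde\theta|^2\big\}.
\end{equation}
Wherever their probabilities are differentiable in $\theta_1$, the Fisher information about $\theta_1$ is at most
\[
C+\Big(\sup_x|\partial_{\theta_1}\log\sigma(x,\theta_1)|\,\sqrt{2\,\MI_\theta(X;Y)}+C\sqrt T\Big)^2 .
\]
\end{corollary}

For example, let $\sigma=\theta_1\sigma_0(x)$ and $h\to0$. The complete sample has information $(2+o(1))n/\theta_1^2$, while $n$ binary outputs have $\MI(X;Y)\le n\log2$. Hence no binary sensor retains asymptotically more than the fraction $\log2\approx0.69$ of the information, whatever feedback it uses.

\begin{theorem}\label{th:mi}
Assume A1--A2 and let $Y$ be given by \eqref{det}.
\begin{enumerate}
\item[(i)] For every noise in $\mathcal N_1$, $\MI_\theta(X;Y)\le CTh^{-1/2}$.
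\item[(ii)] For every deterministic sequence $(\varepsilon_i)$, $\MI_\theta(X;Y)\le CTh^{-2/3}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:up}
Assume A1--A3, and let $h\to0$ and $T\to\infty$. For each of the designs (W), (S), (R) and (F), uniformly in $\theta\in\Theta$,
\[
\hat\theta_{1,n}-\theta_1=O_p\big(\sqrt{\Delta/T}+\Delta\big),\qquad
\hat\theta_{2,n}-\theta_2=O_p\big(T^{-1/2}+\Delta\big).
\]
\end{theorem}

Together these results determine the optimal rates.

\begin{theorem}\label{th:main}
Assume A1--A2.
\begin{enumerate}
\item[(i)] For all $h\le1\le T$, all $k\in\{0,1,2,3\}$ and every noise in $\mathcal N_k$,
\begin{equation}\label{klk}
\KL(P^n_\theta\|P^n_{\tilde\theta})\le C\Big\{\frac T{\delta_k}|\theta_1-\tilde\theta_1|^2+T|\theta_2-\tilde\theta_2|^2\Big\}.
\end{equation}
Consequently every estimator $\check\theta$ satisfies
\[
\sup_\theta P^n_\theta\Big(|\check\theta_1-\theta_1|\ge c\sqrt{\delta_k/T}\Big)\ge\frac14,\qquad
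\sup_\theta P^n_\theta\Big(|\check\theta_2-\theta_2|\ge \frac c{\sqrt T}\Big)\ge\frac14 .
\]
The bounds for $k=0$ also hold for the censored sample $(X_i\vee\tau)_{i\le n}$, provided that $\sigma(x,\theta_1)$ does not depend on $\theta_1$ for $x\ge\tau$.
\item[(ii)] Assume also A3. Let $k\in\{1,2,3\}$, $h\to0$, $T\to\infty$ and $T\delta_k=O(1)$. Then both orders in (i) are attained, uniformly in $\theta$, by $(\hat\theta_{1,n},\hat\theta_{2,n})$ with any of the above designs of class $\mathcal N_k$.
\end{enumerate}
\end{theorem}

The condition $T\delta_k=O(1)$ says that $nh^{3/2}$, $nh^{5/3}$ or $nh^2$ is bounded, for $k=1,2,3$ respectively. We do not claim that the rates are attained without it, and we do not determine the optimal constants within the classes.

The method is not tied to thresholds, as the next statement illustrates.

\begin{corollary}\label{cor:add}
Assume A1--A2, and suppose that the data are $X_i+\eta_i$, with i.i.d.\ errors of a fixed law, independent of $X$. Suppose that, for some $\gamma\in(0,2]$ and all $u\ge0$,
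\[
\KL({\rm law}(\eta_1+u)\,\|\,{\rm law}\,\eta_1)\le C(u^\gamma+u^2).
\]
Then \eqref{klk} holds with $h^{2/(2+\gamma)}$ in place of $\delta_k$, and a constant that also depends on the error law.
\end{corollary}

Gaussian errors have $\gamma=2$ and exponential errors have $\gamma=1$. For $T=1$ we recover the known orders $n^{-1/4}$ and $n^{-1/3}$ quoted in the introduction.

\section{Proofs}\label{sec:proofs}

We begin with the evolution between two readings, in the setting of Theorem \ref{th:ineq}. Let $L$ and $\tilde L$ be the generators, and write $\Ent(f)=\int f\log f\,\nu\,dx$. The first inequality below is the classical dissipation of entropy. The second is a form of the estimate of Bogachev {\it et al.}\ (2016).

\begin{lemma}\label{lem}
Let $f_0$ be bounded, and let $f_0\nu$ be a probability density. Let $f_s\nu$ be the density at time $s$ of the $L$-diffusion started from $f_0\nu$. Let $\tilde\pi_s$ be the law at time $s$ of the $\tilde L$-diffusion started from any law $\tilde\pi_0$. With $\Psi_s=\beta-\frac12(a-\tilde a)\nabla\log f_s$,
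\begin{gather}
\frac12\int_0^t\!\!\int|a^{1/2}\nabla\log f_s|^2f_s\nu\,dx\,ds\le\Ent(f_0)-\Ent(f_t),\label{diss}\\
\KL(f_t\nu\|\tilde\pi_t)\le\KL(f_0\nu\|\tilde\pi_0)+\frac12\int_0^t\!\!\int|\tilde a^{-1/2}\Psi_s|^2f_s\nu\,dx\,ds.\label{grow}
\end{gather}
\end{lemma}

\begin{proof}
Since $\nu$ is invariant, $f_s\le\sup f_0$. By ellipticity, $f_s(x)$ is smooth and positive for $s>0$. Let $\rho_R(x)=\rho(x/R)$, where $\rho$ is smooth with compact support, $0\le\rho\le1$, and $\rho=1$ near the origin. As $R\to\infty$, the functions $\nabla\rho_R$ and $L\rho_R$ tend to zero pointwise and boundedly.

Let $L^*$ be the formal adjoint of $L$. From $\partial_s(f_s\nu)=L^*(f_s\nu)$ and $L^*\nu=0$ we get
\[
\partial_s(\nu f_s\log f_s)=L^*(\nu f_s\log f_s)-\tfrac12|a^{1/2}\nabla\log f_s|^2f_s\nu .
\]
Multiply by $\rho_R$, integrate over $[s_0,t]\times\R^d$ with $s_0>0$, and let $R\to\infty$. The term containing $L\rho_R$ vanishes in the limit, because $f\log f$ is bounded. Since $\Ent(f_{s_0})\le\Ent(f_0)$ by data processing, letting $s_0\downarrow0$ gives \eqref{diss}.

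For \eqref{grow}, take $\psi\in C_c^\infty(\R^d)$ and put $\psi_s(x)=\log\E_x\exp\psi(\tilde X(t-s))$. This function is bounded, has bounded first and second derivatives in $x$, and solves
\[
\partial_s\psi_s+\tilde L\psi_s+\tfrac12|\tilde a^{1/2}\nabla\psi_s|^2=0,\qquad \psi_t=\psi .
\]
It\^o's formula for the $L$-diffusion gives
\begin{equation}\label{ito}
\int\psi f_t\nu-\int\psi_0f_0\nu=\int_0^t\!\!\int\Big\{(L-\tilde L)\psi_s-\tfrac12|\tilde a^{1/2}\nabla\psi_s|^2\Big\}f_s\nu\,dx\,ds .
\end{equation}
An integration by parts shows that
\[
\int\rho_R\,\{(L-\tilde L)\psi_s\}f_s\nu=\int\rho_R\,\nabla\psi_s\cdot\Psi_s\,f_s\nu-\frac12\int\nabla\rho_R\cdot(a-\tilde a)\nabla\psi_s\,f_s\nu .
\]
The last term tends to zero, and $\nabla\psi_s\cdot\Psi_s-\frac12|\tilde a^{1/2}\nabla\psi_s|^2\le\frac12|\tilde a^{-1/2}\Psi_s|^2$. Hence \eqref{ito} is bounded by the last term of \eqref{grow}. The variational formula for relative entropy gives
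\[
\int\psi_0f_0\nu\le\KL(f_0\nu\|\tilde\pi_0)+\log\int e^{\psi_0}d\tilde\pi_0
=\KL(f_0\nu\|\tilde\pi_0)+\log\int e^{\psi}d\tilde\pi_t .
\]
Thus $\int\psi f_t\nu-\log\int e^\psi d\tilde\pi_t$ is at most the right side of \eqref{grow}. Its supremum over $\psi$ is $\KL(f_t\nu\|\tilde\pi_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ineq}]
We may assume that the right side of \eqref{ineq} is finite. Put $t_0=0$ and $Y^i=(Y_1,\dots,Y_i)$. For $t\ge t_i$, let $f^i_t\nu$ be the conditional density of $X(t)$ given $Y^i$. On the event $\{Y^i=y\}$ we have $f^i_t\le1/P(Y^i=y)$, and after time $t_i$ the process is still an $L$-diffusion. So Lemma \ref{lem} applies conditionally on $Y^i$. Note also that $\E f^i_t=1$.

First consider $e_i(t)=\E\,\Ent(f^i_t)=\MI(X(t);Y^i)$. We have $e_0=0$. By the chain rule, and because the sensor reads only the present state,
\[
e_{i+1}(t_{i+1})-e_i(t_{i+1})=\MI(X(t_{i+1});Y_{i+1}\mid Y^i)=\MI(X;Y_{i+1}\mid Y^i).
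\]
These jumps add up to $\MI(X;Y)$. Summing \eqref{diss} over the intervals, we obtain
\begin{equation}\label{budget}
\frac12\sum_{i=0}^{n-1}\E\int_{t_i}^{t_{i+1}}\!\!\int|a^{1/2}\nabla\log f^i_s|^2f^i_s\nu\,dx\,ds\le\MI(X;Y)-e_n(t_n)\le\MI(X;Y).
\end{equation}

Next let $d_i(t)$ be the divergence between the laws of $(X(t),Y^i)$ and $(\tilde X(t),\tilde Y^i)$. Then $d_0(0)=\KL(\nu\|\tilde\nu)$. A reading is drawn from the same kernel in both models, so $d_{i+1}(t_{i+1})=d_i(t_{i+1})$. Between readings, $d_i(t)$ is the sum of $\KL({\rm law}\,Y^i\|{\rm law}\,\tilde Y^i)$, which does not depend on $t$, and the expected divergence between the two conditional laws of the state. By \eqref{grow},
\[
d_n(t_n)\le\KL(\nu\|\tilde\nu)+\frac12\sum_{i=0}^{n-1}\E\int_{t_i}^{t_{i+1}}\!\!\int
\Big|\tilde a^{-1/2}\Big\{\beta-\tfrac12(a-\tilde a)\nabla\log f^i_s\Big\}\Big|^2f^i_s\nu\,dx\,ds .
\]
Apply Minkowski's inequality to the last term. The part containing $\beta$ contributes at most $\sqrt{T\mathcal E}$, since $\E f_s^i=1$. The other part contributes at most $\kappa\sqrt{\MI(X;Y)}$, by \eqref{budget}. The left side of \eqref{ineq} is at most $d_n(t_n)$, so \eqref{ineq} follows.

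We turn to sharpness. In the example, $\nu=\tilde\nu$ is standard normal, $a=2$, $\tilde a=2\lambda$ and $\beta=0$. We may assume $\lambda\ne1$. Fix $h$ and $n$, and use the sensor
\[
Y_0=\one\{R\le X(0)\le R+1\},\qquad Y_i=Y_0\,\one\{|X(ih)-Re^{-ih}|\le\sqrt R\},\quad 1\le i\le n .
\]
Let $R\to\infty$. In both models $\{Y_0=1\}$ has probability $\pi_R=\exp(-R^2/2+O(R))$. Hence
\[
\MI(X;Y)\le\HH(Y_0)+n\pi_R\log2=\pi_RR^2\big(\tfrac12+o(1)\big).
\]
Given $Y_0=1$, all the outputs equal one with probability tending to one. For $\tilde X$, this event requires each of the independent $N(0,1-e^{-2\lambda h})$ variables $\tilde X((i+1)h)-e^{-\lambda h}\tilde X(ih)$ to equal $Re^{-ih}(e^{-h}-e^{-\lambda h})+O(\sqrt R)$. Its conditional probability is therefore at most $\exp\{-R^2(c_{n,h}+o(1))\}$, where
\[
c_{n,h}=\frac{(e^{-h}-e^{-\lambda h})^2}{2(1-e^{-2\lambda h})}\sum_{i=0}^{n-1}e^{-2ih}.
\]
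By the chain rule and data processing, the divergence between the outputs is at least $\pi_RR^2(c_{n,h}+o(1))$. So the supremum of the ratio is at least $2c_{n,h}$. This tends to $(\lambda-1)^2/(4\lambda)$ when $n\to\infty$ and then $h\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:par}]
In dimension one, $b=(a\nu)'/(2\nu)$ and $\tilde b=(\tilde a\tilde\nu)'/(2\tilde\nu)$. Hence $\beta=\frac12\tilde a\,(\log(\nu/\tilde\nu))'$. The properties of $\nu_\theta$ listed in Section \ref{sec:model} give
\[
\mathcal E+\KL(\nu_\theta\|\nu_{\tilde\theta})\le C|\theta-\tilde\theta|^2,
\]
where a second order Taylor expansion is used for the divergence. Moreover
\[
\kappa=\sup_x\big|\sinh\{\log\sigma(x,\theta_1)-\log\sigma(x,\tilde\theta_1)\}\big|\le C|\theta_1-\tilde\theta_1| .
\]
This proves \eqref{par}. For the second claim, take $\tilde\theta_2=\theta_2$, multiply \eqref{ineq} by $2/|\theta_1-\tilde\theta_1|^2$, and let $\tilde\theta_1\to\theta_1$. The lower limit of the left side is at least the Fisher information, and $\kappa/|\theta_1-\tilde\theta_1|\to\sup_x|\partial_{\theta_1}\log\sigma|$.
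\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mi}]
In both cases the $Y_i$ are independent given $X$, with $P(Y_i=1\mid X)=p_i(X_i)$ for nondecreasing functions $p_i$. Put $\varphi_i=\arcsin\sqrt{p_i}$. We encode the path by an adaptive partition, which is refined only where the detector could notice the difference.

{\it Step 1: the code.}
Let $l_*$ be the largest integer with $4^{l_*}h\le1$. Adding readings can only increase the mutual information, so we may assume that $4^{l_*}$ divides $n$; this at most doubles $T$. For $0\le l\le l_*$, put $r_l=2^l\sqrt h$. A {\it node} of level $l$ is an index set $J=\{j4^l+1,\dots,(j+1)4^l\}$. There are $T/r_l^2$ nodes of level $l$, and those of level $l_*$ are called roots. Let $X_J$ be the first sample in $J$, and set
\[
x_J=r_l\lfloor X_J/r_l\rfloor,\qquad w_J=\Big\lceil1+\max_{i\in J}|X_i-X_J|/r_l\Big\rceil .
\]
The point $x_J$ and all the $X_i$, $i\in J$, lie within $w_Jr_l$ of $X_J$. We have
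\[
\E_x\sup_{t\le r^2}|X(t)-x|^6\le C(1+|x|)^6r^6\qquad(r\le1),
\]
and $\nu_\theta(x)\le Ce^{-cx^2}$. Therefore, for every Borel set $S$ with Lebesgue measure $|S|$,
\begin{equation}\label{joint}
P(w_J=w,\ X_J\in S)\le Cw^{-6}\min(1,|S|).
\end{equation}
Call $J$ {\it open} if $l\ge1$ and
\[
\max_{i\in J}\big\{\varphi_i(X_J+w_Jr_l)-\varphi_i(X_J-w_Jr_l)\big\}>2^{-l}=\sqrt h/r_l .
\]

For each root, write the integer $x_J/r_{l_*}$ in signed unary notation, and visit the root. At a visited node, write one bit that says whether it is open. If it is open, write in signed unary the four integers $(x_{J'}-x_J)/r_{l-1}$ for its children $J'$, and visit them. Each of these integers is at most $2w_J$ in absolute value. Visited nodes that are not open are called {\it leaves}; they partition $\{1,\dots,n\}$.

The resulting word $Q$ is a function of $X$, belongs to a prefix-free code, and determines the leaves and their values $x_J$. Since $r_{l_*}>1/2$, the roots contribute at most $CT$ to its expected length. Entropy in bits is at most the expected length of a prefix-free code. Hence
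\begin{equation}\label{length}
\HH(Q)+\E\,\#\{\text{leaves}\}\le C(T+M),\qquad M=\sum_J\E\big[w_J\one\{J\text{ open}\}\big].
\end{equation}

{\it Step 2: each leaf carries bounded information.}
Let $J$ be a leaf with $s=4^l$ elements, and let $i\in J$. Put
\[
u=p_i(X_i),\qquad u_0=p_i(x_J),\qquad q=\frac{su_0+1}{s+2}.
\]
Then $q$ is determined by $Q$, and $q(1-q)\ge\{u_0(1-u_0)+1/s\}/9$. If $l\ge1$, we have $|\varphi_i(X_i)-\varphi_i(x_J)|\le s^{-1/2}$. Taylor's formula for $\sin^2$, together with $|q-u_0|\le1/s$, gives
\[
|u-q|\le2\sqrt{u_0(1-u_0)/s}+2/s .
\]
This inequality is trivial if $l=0$. The divergence between the Bernoulli laws with means $u$ and $q$ is therefore at most
\[
\frac{(u-q)^2}{q(1-q)}\le\frac{72}{s}.
\]
The quantity $\MI(X;Y\mid Q)$ is at most the expected divergence between the law of $Y$ given $X$ and any law determined by $Q$. Taking the product of the Bernoulli laws with means $q$, and using \eqref{length}, we obtain
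\begin{equation}\label{code}
\MI(X;Y)\le\HH(Q)+\MI(X;Y\mid Q)\le\HH(Q)+72\,\E\,\#\{\text{leaves}\}\le C(T+M).
\end{equation}

{\it Step 3: deterministic noise.}
Here $\varphi_i$ is constant except for a jump at $\tau-\varepsilon_i$. If $J$ is open and $w_J=w$, then $X_J$ lies within $wr_l$ of one of $4^l$ fixed points. These neighbourhoods have total measure at most $2wr_l^3/h$. By \eqref{joint},
\[
M\le CT\sum_l r_l^{-2}\min(1,r_l^3/h)\le CTh^{-2/3},
\]
because the terms decrease geometrically on both sides of $r_l=h^{1/3}$. This proves (ii).

{\it Step 4: white noise.}
Now $\varphi_i=\varphi$ for all $i$. Let $\mu$ be the Stieltjes measure of $\varphi$. Whatever the law of the noise, $\mu(\R)=\pi/2$. Call the intervals $[jr_l,(j+1)r_l)$ the cells of level $l$.

Suppose that $J$ is open and $w_J=w$. The interval $[X_J-wr_l,X_J+wr_l]$ meets at most $3w$ cells, so one of them, say $D$, satisfies
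\[
r_l\,\mu(D)>s_w:=\sqrt h/(3w).
\]
Let $n_l(w)$ be the number of cells of level $l$ with this property. Then $X_J$ belongs to a fixed set of measure at most $3wr_ln_l(w)$, and \eqref{joint} gives
\[
M\le CT\sum_{w\ge1}w^{-4}\sum_l\frac{n_l(w)}{r_l}.
\]
Let $D_l(y)$ be the cell of level $l$ that contains $y$. The cells are nested, so $r_l\mu(D_l(y))$ at least doubles when $l$ increases by one. Consequently
\[
\sum_l\frac{n_l(w)}{r_l}=\int\sum_l\frac{\one\{r_l\mu(D_l(y))>s_w\}}{r_l\mu(D_l(y))}\,\mu(dy)\le\frac{2\mu(\R)}{s_w}=\frac{3\pi w}{\sqrt h}.
\]
Thus $M\le CTh^{-1/2}$, and (i) follows from \eqref{code}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
All bounds in this proof are uniform in the true value $\theta$, which we omit from $\alpha$ and $v$ when possible. The derivatives of $p$ have Gaussian decay. Hence, for $F=p$, $\alpha\circ p$ and $v\circ p$, the functions $LF$ and $\sigma F'$ are bounded. For $f$ equal to the identity, $\alpha$ or $v$, and for $0\le t-s\le C$, it follows that
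\begin{equation}\label{reg}
\begin{gathered}
\big|\E[f(Z(t))\mid X(s)]-f(Z(s))\big|\le C(t-s),\\
\E\Big[\sup_{s\le r\le t}|f(Z(r))-f(Z(s))|^q\,\Big|\,X(s)\Big]\le C(t-s)^{q/2}\qquad(q\ge2).
\end{gathered}
\end{equation}

{\it Step 1: the errors.}
Let $\bar Z_j$ be the mean of $Z(t_i)$ over block $j$, except in design (F), where $\bar Z_j=Z(t_{2j+2})$. Put $e_j=\xi_j-\bar Z_j$. Let $\mathcal G_j$ be generated by the path up to time $j\Delta$ and by the auxiliary variables of the blocks before $j$. Then $\xi_j$ is $\mathcal G_{j+1}$-measurable. We claim that, for $j\ge N/2$ and small $h$,
\begin{equation}\label{err}
\E[e_j\mid X,\mathcal G_j]=0,\qquad \|e_j\|_4\le C\sqrt\Delta .
\end{equation}
In (W), (S) and (R) the first identity holds because each $V_i$ is uniform and independent of $X$ and $\mathcal G_j$.

In (W), $\|e_j\|_4\le Cm^{-1/2}\le C\sqrt\Delta$. In (S), the number of the $V_i$ of a block that lie below any $u\in[0,1]$ differs from $mu$ by at most one. So $|e_j|$ is at most $1/m$ plus the oscillation of $Z$ on the block, and $1/m\le\sqrt\Delta$.

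In (R), given $X$ and $\mathcal G_j$, the variable $me_j$ is a sum of bounded independent centred variables with variances at most $|Z(t_i)-z_j|$. Rosenthal's inequality, \eqref{reg} and $m\sqrt\Delta\le C$ give
\[
m\|e_j\|_4\le C+C(m\|e_{j-1}\|_4)^{1/2}\le C+\tfrac12m\|e_{j-1}\|_4 .
\]
Since $|e_0|\le2$, we get $\|e_j\|_4\le C/m\le C\sqrt\Delta$ for $j\ge\log_2m$.

In (F), put $u=(\bar Z_j-z_j)/\sqrt h$. Integration against the Cauchy density gives
\[
\E[\xi_j-z_j\mid X,\mathcal G_j]=\sqrt h\int(\one\{\zeta<u\}-\one\{\zeta<0\})\,d\zeta=\sqrt h\,u,
\]
and also $|\xi_j-z_j|\le\pi\sqrt h(1+u^2)$. By \eqref{reg}, it remains to bound the moments of $u_j=(Z(t_{2j+1})-z_j)/\sqrt h$. We have
\[
|u_{j+1}|\le\big||u_j|-c_0\big|+|Z(t_{2j+3})-Z(t_{2j+1})|/\sqrt h .
\]
Since $Z$ has bounded coefficients, the exponential of the last term has conditional expectation at most a constant $K$, given the past at time $t_{2j+1}$. If $e^{c_0}\ge2K$, then
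\[
\E e^{|u_{j+1}|}\le\tfrac12\E e^{|u_j|}+Ke^{c_0}.
\]
As $|u_0|\le h^{-1/2}$, these expectations are bounded for $j\ge2h^{-1/2}$. This proves \eqref{err}.

{\it Step 2: conditional means.}
The two factors in $A_j$ involve different blocks. By \eqref{err}, we may therefore replace every $\xi$ by $\bar Z$ in $\E[A_j\mid\mathcal G_{j+1}]$. Write
\[
\bar Z_{j+3}-\bar Z_{j+2}=\int\omega_1\,dZ,\qquad \bar Z_{j+4}-\bar Z_{j+1}=\int\omega_2\,dZ .
\]
The weights are deterministic, take values in $[0,1]$ and vanish outside $[(j+1)\Delta,(j+5)\Delta]$. Moreover $\int\omega_1dt=\int\omega_1\omega_2\,dt=\Delta$.

By It\^o's isometry and \eqref{reg}, the product of the martingale parts has conditional mean $\Delta\, v(Z((j+1)\Delta))+O(\Delta^2)$. The product of the drift parts is $O(\Delta^2)$. In the two cross terms we may subtract $\alpha(Z((j+1)\Delta))$ from the drift, so they too are $O(\Delta^2)$. A simpler computation applies to $B_j$, and we obtain
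\begin{equation}\label{mean}
\begin{aligned}
\E[A_j\mid\mathcal G_{j+1}]&=v(Z((j+1)\Delta))+O(\Delta),&\qquad \|A_j\|_2&\le C,\\
\E[B_j\mid\mathcal G_{j+1}]&=\alpha(Z((j+1)\Delta))+O(\Delta),& \|B_j\|_2&\le C\Delta^{-1/2}.
\end{aligned}
\end{equation}

{\it Step 3: averages.}
Let $f$ range over a bounded subset of $C^2$, with support in that of $\chi$. Let ${\rm av}_j$ denote the average over the indices used in the contrasts. We claim that
\begin{align}
\big\|{\rm av}_j\,f(\xi_j)\{A_j-v(\xi_j)\}\big\|_1&\le C(\sqrt{\Delta/T}+\Delta),\label{avA}\\
\big\|{\rm av}_j\,f(\xi_j)\{B_j-\alpha(\xi_j)\}\big\|_1&\le C(T^{-1/2}+\Delta),\label{avB}\\
\Big\|{\rm av}_j\,f(\xi_j)-\int f(p(x))\nu_\theta(x)\,dx\Big\|_1&\le C(T^{-1/2}+\sqrt\Delta).\label{avC}
\end{align}
Put $y=Z(j\Delta)$. By \eqref{reg} and \eqref{err},
\[
\E[\xi_j-y\mid\mathcal G_j]=O(\Delta),\qquad \E(\xi_j-y)^2=O(\Delta).
\]
Taylor's formula shows that the conditional means of $f(\xi_j)$ and $(fv)(\xi_j)$ given $\mathcal G_j$ equal $f(y)$ and $(fv)(y)$, up to $O(\Delta)$ in $L^1$. By \eqref{reg} and the Cauchy--Schwarz inequality, the conditional mean of $f(\xi_j)\{v(Z((j+1)\Delta))-v(y)\}$ is also $O(\Delta)$ in $L^1$.

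With \eqref{mean}, it follows that $R_j=f(\xi_j)\{A_j-v(\xi_j)\}$ satisfies $\|\E[R_j\mid\mathcal G_j]\|_1\le C\Delta$. The variables $R_j-\E[R_j\mid\mathcal G_j]$ are bounded in $L^2$, and they are martingale differences along each residue class modulo five. This proves \eqref{avA}. The same argument, with the $L^2$ bound $C\Delta^{-1/2}$, proves \eqref{avB}.

For \eqref{avC}, replace the average by a time average of $f(Z(t))$, at a cost $O(\sqrt\Delta)$. Let $F=f\circ p-\int(f\circ p)\nu_\theta$. The equation $L\phi=F$ has a solution with
\[
\phi'(x)=\frac{2}{\sigma^2(x,\theta_1)\nu_\theta(x)}\int_{-\infty}^xF\nu_\theta ,
\]
which is bounded by A1--A2. It\^o's formula then shows that the integral of $F(X(t))$ over a time interval of length at most $T$ is $O(\sqrt T)$ in $L^2$. This gives \eqref{avC}.

{\it Step 4: the estimators.}
Write $v(y,\vartheta)-v(y,\theta_1)=(\vartheta-\theta_1)u(y,\vartheta)$, where $u$ is smooth. The inequality $g_n(\hat\theta_{1,n})\le g_n(\theta_1)$ implies
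\[
|\hat\theta_{1,n}-\theta_1|\,\inf_\vartheta{\rm av}_j\,\chi(\xi_j)u^2(\xi_j,\vartheta)
\le2\sup_\vartheta\big|{\rm av}_j\,\chi(\xi_j)u(\xi_j,\vartheta)\{A_j-v(\xi_j,\theta_1)\}\big| .
\]
On a compact interval, $\sup|G|\le C\int(|G|+|\partial_\vartheta G|)\,d\vartheta$. So \eqref{avA}--\eqref{avC} remain true with a supremum over $\vartheta$ inside the norm, for functions $f$ that depend smoothly on $\vartheta$. The integral $\int(\chi u^2)(p(x),\vartheta)\nu_\theta(x)\,dx$ is continuous in $(\theta,\vartheta)$, and it is positive by A3. It is therefore bounded away from zero. The bound for $\hat\theta_{1,n}$ follows.

For $\hat\theta_{2,n}$, note that $\alpha(y,\hat\theta_{1,n},\vartheta)-\alpha(y,\hat\theta_{1,n},\theta_2)$ does not depend on $\hat\theta_{1,n}$. Also $\alpha(y,\hat\theta_{1,n},\theta_2)-\alpha(y,\theta)=O(|\hat\theta_{1,n}-\theta_1|)$. The same argument, with \eqref{avB}, gives
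\[
\hat\theta_{2,n}-\theta_2=O_p\big(T^{-1/2}+\Delta+|\hat\theta_{1,n}-\theta_1|\big),
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $k=1$, \eqref{klk} follows from \eqref{par} and Theorem \ref{th:mi}(i). For $k=2$ and $k=3$, we may assume that the noise, respectively the auxiliary element, is recorded, since this can only increase the divergence. Its law is free of $\theta$, so the divergence is the mean of the conditional divergences. Conditionally, the detector is a sensor. We apply \eqref{par}, with Theorem \ref{th:mi}(ii) if $k=2$, and with $\MI(X;Y)\le n\log2$ if $k=3$.

For $k=0$, use the Lamperti transform $\Lambda(t)=\int_\tau^{X(t)}dx/\sigma(x,\theta_1)$. It solves $d\Lambda=\bar b(\Lambda,\theta)\,dt+dW$, where $\bar b$ is $b/\sigma-\sigma'/2$ expressed in the new variable. The $\theta$-derivatives of $\bar b$ have polynomial growth. The invariant density is proportional to $\exp(2\int_0^z\bar b)$ and has uniformly Gaussian tails. By Girsanov's formula, the divergence between the laws of $\Lambda$ on $[0,T]$ under $\theta$ and $\tilde\theta$ is at most $CT|\theta-\tilde\theta|^2$. Now $Y_i=\one\{\Lambda(t_i)>0\}$ is a function of $\Lambda$ that does not depend on $\theta$. So is $X_i\vee\tau$, if $\sigma$ is free of $\theta_1$ above $\tau$. This proves \eqref{klk} for $k=0$.

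Take two points of $\Theta$ that differ only in the first coordinate, by $2c\sqrt{\delta_k/T}$. For small $c$ their divergence is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence any estimator has an error of at least $c\sqrt{\delta_k/T}$, with probability at least $1/4$, at one of the two points. The second coordinate is treated in the same way, and (i) is proved.

Finally, $\Delta$ has the order of $\delta_k$, and $T\delta_k=O(1)$ implies $\Delta=O(\sqrt{\Delta/T})$. So (ii) follows from Theorem \ref{th:up}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:add}]
Let $Y_i=X_i+\eta_i$. Quantize each $Y_i$ by an increasing sequence of finite partitions that generates the Borel sets. Each quantization is a sensor, and its mutual information is at most $\MI(X;Y)$. The divergences increase to that of the original data. Hence \eqref{par} holds for $Y$.

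In the code used for Theorem \ref{th:mi}, choose a level $l$ with $r_l$ within a factor two of $h^{1/(2+\gamma)}$. Declare a node open exactly when its level exceeds $l$, and append $w_J$ in unary for each leaf. By \eqref{joint}, $\HH(Q)\le CT/r_l^2$. For $i$ in a leaf $J$, the point $y_J=x_J-w_Jr_l$ is determined by $Q$, and $0\le X_i-y_J\le2w_Jr_l$. Comparing the law of $Y_i$ given $X$ with that of $y_J+\eta_i$, we obtain $\MI(X;Y\mid Q)\le Cnr_l^\gamma$. Both bounds are of order $Th^{-2/(2+\gamma)}$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Barnes, L.P., \"Ozg\"ur, A. (2021). Fisher information and mutual information constraints. arXiv:2102.05802.
\item Bibinger, M., Jirak, M., Rei\ss, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. {\it Ann. Appl. Probab.} {\bf 26}, 2754--2790.
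\item Bogachev, V.I., R\"ockner, M., Shaposhnikov, S.V. (2016). Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. {\it J. Funct. Anal.} {\bf 271}, 1262--1300.
\item Gloter, A., Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. {\it ESAIM Probab. Stat.} {\bf 5}, 225--242.
\item Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 38}, 711--737.
\item Greenwood, P.E., Ward, L.M., Wefelmeyer, W. (1999). Statistical analysis of stochastic resonance in a simple setting. {\it Phys. Rev. E} {\bf 60}, 4687--4695.
\item Huang, Y. (2026). Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.
\item Iacus, S.M. (2002). Statistical analysis of stochastic resonance with ergodic diffusion noise. {\it Stoch. Stoch. Rep.} {\bf 73}, 271--285.
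\item Iacus, S.M., Negri, I. (2003). Estimating unobservable signal by Markovian noise induction. {\it Stat. Methods Appl.} {\bf 12}, 153--167.
\item Iacus, S.M., Uchida, M., Yoshida, N. (2009). Parametric estimation for partially hidden diffusion processes sampled at discrete times. {\it Stochastic Process. Appl.} {\bf 119}, 1580--1600.
\item Jacod, J., Li, Y., Mykland, P.A., Podolskij, M., Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. {\it Stochastic Process. Appl.} {\bf 119}, 2249--2276.
\item Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. {\it Scand. J. Statist.} {\bf 24}, 211--229.
\item Mayer-Wolf, E., Zakai, M. (1984). On a formula relating the Shannon information to the Fisher information for the filtering problem. In {\it Filtering and Control of Random Processes}, Springer, 164--171.
\item Munk, A., Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.
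\item Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. {\it Ann. Statist.} {\bf 39}, 772--802.
\item Yoshida, N. (1992). Estimation for diffusion processes from discrete observation. {\it J. Multivariate Anal.} {\bf 41}, 220--242.
\item Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. {\it J. Bus. Econom. Statist.} {\bf 14}, 45--52.
\end{list}}

\end{document}
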